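\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\title{Bayes factors and the geometry of exponential families\\ and Gaussian graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\def\<{\langle}
\def\>{\rangle}
\def\R{\mathbb{R}}
\def\Cb{\overline{C}}
\def\eps{\varepsilon}
\newenvironment{pff}[1][]{\par\noindent{\bf Proof#1:}}{\hfill$\Box$\par\vspace{2mm}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\maketitle

\begin{abstract}
Suppose that two competing exponential families carry Diaconis-Ylvisaker conjugate priors with fictive sample size $\alpha$. For hierarchical loglinear models under multinomial sampling, Letac and Massam proved that the Bayes factor is of order $\alpha^{k_1-k_2}$ as $\alpha\to0$, where $k_i$ is the dimension of the face of the convex support on which the data falls. We study what becomes of this rule when the convex support is unbounded or curved.

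For any natural exponential family satisfying mild conditions, we show that the dimension of the face is almost surely a lower bound for the exponent of the marginal likelihood. The bound is attained by all discrete families with polyhedral convex support, such as Poisson loglinear models. For Gaussian graphical models, with any graph and any sample size, we define an integer, the defect, and prove that almost surely the rule holds if and only if the defect is zero. When the face is exposed, the exponent is its dimension plus half the defect.

The defect is almost surely zero for decomposable graphs, cycles and wheels. It is not always zero. We construct graphs for which, with positive probability, the face has dimension $14s+3$ and the exponent is $17s+3/2^s$. The Bayes factor can then select the model whose face is the larger one.
\end{abstract}

\section{Introduction}
Let $N$ independent observations be drawn from a natural exponential family $L(\theta)^{-1}e^{\<\theta,t\>}\mu(dt)$ of dimension $d$. Let $\theta$ follow the conjugate prior of Diaconis and Ylvisaker \cite{dy},
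\begin{equation}\label{prior}
I(m,\alpha)^{-1}e^{\alpha\<\theta,m\>}L(\theta)^{-\alpha}d\theta .
\end{equation}
This prior is worth $\alpha$ observations, so one makes it vague by taking $\alpha$ small. The marginal likelihood $M(\alpha)$ is then roughly a power of $\alpha$. The exponent is the number of degrees of freedom for which the model is penalized, and a Bayes factor favours the model with the smaller exponent.

When the maximum likelihood estimate exists, the exponent is $d$. Steck and Jaakkola \cite{sj} noticed that it can be smaller for sparse contingency tables. Letac and Massam \cite{lm} explained this geometrically. For a multinomial hierarchical model they proved that
\begin{equation}\label{rule}
M(\alpha)\sim D\alpha^{k}\qquad(\alpha\to0),
\end{equation}
where $D>0$ and $k$ is the dimension of the smallest face of the convex support $\Cb$ containing the sample mean. We call (\ref{rule}) the {\it dimension rule}. Their proof uses the fact that $\Cb$ is a bounded polytope, and they left open the case of an unbounded $\Cb$, such as that of a Poisson model.

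The question matters most for Gaussian graphical models. There (\ref{prior}) is the $G$-Wishart distribution, and with few observations the data often falls on the boundary of $\Cb$. This boundary is curved, and the likelihood is unbounded. Each of these two features brings half-integer powers of $\alpha$ into $M(\alpha)$, so there is no evident reason for (\ref{rule}) to hold.

Our purpose is to find how much of the dimension rule is true in general. One half of it is. For essentially any exponential family and almost every sample,
\begin{equation}\label{general}
M(\alpha)=O\big(\alpha^k|\log\alpha|^{2d+2}\big).
\end{equation}
For discrete families with polyhedral $\Cb$ we obtain (\ref{rule}) itself, with an explicit constant. Our main result concerns Gaussian models. We show that $M(\alpha)\sim D\alpha^\kappa$ with $\kappa$ rational. We attach to the sample an integer $e$, its defect, which compares the effect of curvature with the growth of the likelihood. Almost surely,
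\begin{equation}\label{criterion}
e\ge0,\qquad \kappa\ge k,\qquad \kappa=k\iff e=0 .
\end{equation}
For a large class of graphs the two effects cancel exactly and the dimension rule holds. For other graphs it fails with positive probability, and the denominator of $\kappa$ can be any power of $2$.

\vspace{2mm}
Methods for finding the face in the discrete case are given in \cite{wrm}. In the Gaussian case, the $G$-Wishart normalizing constant is studied in \cite{rov,ulr} and the effective sample size of this prior in \cite{awm}. The question of when the data lies in the interior of $\Cb$ is treated in \cite{buhl,uhler,bern}. We know of no earlier determination of the exponent for data on the boundary of a general Gaussian graphical model.

We borrow three ideas from geometry. Lemma \ref{cap} is a quantitative form of the bounds of Anderson and Klee \cite{ak} and Zaj\'\i\v{c}ek \cite{zaj} on the singular set of a convex function. Lemma \ref{generic} uses the facial reduction of Borwein and Wolkowicz \cite{bw}, see also \cite{cg,dpw}. It extends a theorem of Gortler and Thurston \cite{gt} on generic universal rigidity, which in our language treats samples with a unique completion. Finally, exponents $2^{-s}$ are known to occur for specially chosen data in semidefinite programming and matrix completion \cite{sturm,tan}. In our examples they occur on an open set of data.

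\vspace{2mm}
The paper is arranged as follows. Section 2 sets out the notation and describes the faces of $\Cb$ for Gaussian models. Section 3 gives the behaviour of $I(m,\alpha)$ and the volume estimate on which (\ref{general}) and (\ref{criterion}) rest. In Section 4, Theorems \ref{thgeneral}, \ref{thdiscrete} and \ref{thgauss} deal with general, discrete and Gaussian families respectively. As a consequence, Corollary \ref{select} shows that for $p$ variables the empty graph is selected when $N(N+1)/2>p$, whereas no graph has a smaller exponent than the complete graph when $N(N+1)/2<p$. Section 5 gives the graphs for which we can prove the dimension rule and those for which it fails.

\section{Preliminaries}
\subsection{The notation}
Let $E$ be a Euclidean space of dimension $d$. Let $\mu$ be a measure on $E$, not concentrated on an affine hyperplane, whose Laplace transform $L$ is finite on a set $\Theta$ with nonempty interior. We may replace $\mu$ by a member of the family it generates, so we take $\mu$ to be a probability. We assume throughout that the convex hull $\Cb$ of its support is closed and contains no line. The interior of $\Cb$ is denoted $C$. The support function of a set $\Gamma$ is $h_\Gamma(y)=\sup_{z\in\Gamma}\<y,z\>$, and the characteristic function of $C$ is
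$$J_C(m)=\int_Ee^{\<y,m\>-h_C(y)}dy,\qquad m\in C.$$

A sample $t_1,\ldots,t_N$ has mean $\bar t\in\Cb$. We write $F$ for the face of $\Cb$ having $\bar t$ in its relative interior, and $k=\dim F$. The linear space parallel to $F$ consists of the $v$ such that $\bar t\pm\eps v\in\Cb$ for some $\eps>0$. A face is {\it exposed} if it is the set where some linear form attains its maximum on $\Cb$.

We fix $m\in C$. The marginal likelihood is the density of the sample with respect to $\mu^{\otimes N}$, that is,
$$M(\alpha)=\frac1{I(m,\alpha)}\int_\Theta\frac{e^{\<\theta,N\bar t+\alpha m\>}}{L(\theta)^{N+\alpha}}\,d\theta .$$
Up to a factor free of $\alpha$, the Bayes factor between two models is $B_{1,2}=M_1(\alpha)/M_2(\alpha)$. All limits are taken as $\alpha\to0$ with the sample fixed. The letters $c,c',D$ denote positive constants which may change from line to line.

\subsection{Gaussian models and their faces}
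We identify a symmetric $p\times p$ matrix with a quadratic form in $\xi_1,\ldots,\xi_p$, and we set $\<K,\Sigma\>=\mathrm{tr}(K\Sigma)$. Let $E$ be a $d$-dimensional space of such matrices whose set $E_+$ of positive definite elements is not empty. Let $\pi$ be the orthogonal projection on $E$. The Gaussian model defined by $E$ consists of the laws $N_p(0,K^{-1})$, $K\in E_+$. For the graphical model of a graph $G$, the space $E$ is spanned by the $\xi_v^2$ and by the products $\xi_u\xi_v$ for the edges $uv$ of $G$.

This is an exponential family with $\theta=-K/2$ and sufficient statistic $\pi(xx^T)$. The set $\Cb$ is the image under $\pi$ of the cone of positive semidefinite matrices. Thus $m=\pi(\Psi)$ with $\Psi$ positive definite. For a sample $x=(x_1,\ldots,x_N)$ put $S=\sum x_nx_n^T$. Here we take $M$ to be the density of $x$ with respect to Lebesgue measure:
\begin{equation}\label{MZ}
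M(\alpha)=c\,\frac{Z(N+\alpha,S+\alpha\Psi)}{Z(\alpha,\alpha\Psi)},\qquad
Z(\nu,T)=\int_{E_+}(\det K)^{\nu/2}e^{-\<K,T\>/2}dK .
\end{equation}
By homogeneity,
\begin{equation}\label{Zprior}
Z(\alpha,\alpha\Psi)=\alpha^{-d-p\alpha/2}Z(\alpha,\Psi)\sim Z(0,\Psi)\,\alpha^{-d}.
\end{equation}

A {\it completion} of the sample is a positive semidefinite $\Sigma$ with $\pi(\Sigma)=\pi(S)$. The completions form a convex set, so there is a largest range $U$ among them. It contains the span $W$ of the observations. We write $r=\dim U$ and
$$E_1=\{K\in E:\ u^TKu=0\ \ \forall u\in U\},\qquad E_2=\{K\in E:\ Ku=0\ \ \forall u\in U\}.$$
The positive semidefinite matrices sent into $F$ by $\pi$ form a face of the semidefinite cone. They are therefore those with range in some subspace. A linear map sends relative interiors onto relative interiors, so this subspace is $U$. It follows that
$$k=d-\dim E_1 ,$$
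which is the dimension of the space of restrictions to $U$ of the forms in $E$. It also follows that $F$ is exposed if and only if $E$ contains a positive semidefinite matrix with kernel $U$. We define the {\it defect} of the sample as
\begin{equation}\label{defect}
e=\dim E_1-\dim E_2-N(p-r).
\end{equation}
Informally, $\dim E_1-\dim E_2$ counts the directions in which $\Cb$ is curved along $F$, and $N(p-r)$ measures the growth of the likelihood.

\section{The limiting behaviour of the prior}
\subsection{The normalizing constant}
The following is Theorem 3.2 of \cite{lm}, freed from the assumption that $C$ is bounded.

\begin{prop}\label{priorconst}
We have $\alpha^dI(m,\alpha)\to J_C(m)\in(0,\infty)$. For small $\alpha$, the density (\ref{prior}) is at most $c'\alpha^de^{-c\alpha|\theta|}$.
\end{prop}
\begin{pff}
The point $m$ is interior to the convex hull of finitely many points of the support. Small balls around these points have positive mass, and therefore
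\begin{equation}\label{coercive}
\<\theta,m\>-\log L(\theta)\le c'-c|\theta| .
\end{equation}
Now $\alpha^dI(m,\alpha)=\int e^{\<y,m\>}L(y/\alpha)^{-\alpha}dy$. The number $L(y/\alpha)^\alpha$ is the norm of $e^{\<y,\cdot\>}$ in $L^{1/\alpha}(\mu)$, and it tends to $e^{h_C(y)}$. By (\ref{coercive}), dominated convergence applies. The limit is positive because $C$ contains no line, so that $h_C$ is finite on an open set. The bound on the density follows from (\ref{coercive}).
\end{pff}

\subsection{The directions which almost support a face of dimension $k$}
The prior spreads its mass over a region of diameter $1/\alpha$. The likelihood is negligible unless the linear form $\theta$ is almost maximal at $\bar t$. The next lemma bounds the volume of such $\theta$ when $\bar t$ is allowed to vary.

\begin{lemma}\label{cap}
Let $\Gamma\subset E$ be compact and convex, and let $\rho>0$. Let $T$ be a compact set, each point of which is the centre of a $k$-dimensional ball of radius $\rho$ contained in $\Gamma$. For $\eps\ge0$ put
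$$Y_\eps=\{y:\ |y|\le1,\ \<y,t\>\ge h_\Gamma(y)-\eps\ \mbox{ for some }t\in T\}.$$
Then $\mathrm{vol}(Y_\eps)=O(\eps^k)$ as $\eps\to0$. If $Y_0$ has zero $(d-k)$-dimensional Hausdorff measure, then $\mathrm{vol}(Y_\eps)=o(\eps^k)$.
\end{lemma}
\begin{pff}
Let $y,y'\in Y_\eps$ correspond to $t,t'\in T$. Let $V$ be the direction of a ball centred at $t$, and $P_V$ the orthogonal projection on $V$. Since this ball and $t'$ lie in $\Gamma$,
$$\rho|P_Vy|\le\eps,\qquad \<y',t\>+\rho|P_Vy'|\le\<y',t'\>+\eps,\qquad \<y,t'\>\le\<y,t\>+\eps .$$
Adding these inequalities gives
\begin{equation}\label{mono}
\rho|P_V(y'-y)|\le|y'-y|\,|t'-t|+3\eps .
\end{equation}
The possible pairs $(t,V)$ form a compact set. Cover it by finitely many compact classes such that, within each class, $|t-t'|\le\rho/4$ and $\|P_V-P_{V_0}\|\le1/4$ for a fixed $k$-dimensional space $V_0$. If $y$ and $y'$ come from the same class and $y'-y\in V_0$, then (\ref{mono}) gives $|y'-y|\le6\eps/\rho$.

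By Fubini's theorem, the part of $Y_\eps$ coming from one class has volume at most $c\,\eps^k$ times the $(d-k)$-volume of the projection of $Y_\eps$ on $V_0^\perp$. This proves the first statement. As $\eps\to0$ these compact projections decrease to the projection of $Y_0$, which proves the second.
\end{pff}

\section{The limiting behaviour of the Bayes factor}
\subsection{The case of a general exponential family}
We use the following condition.
\begin{quote}
(P) For each $z$ in the support of $\mu$ there is a $q$ such that the ball with centre $z$ and radius $\eps$ has mass at least $\eps^q$, for all $\eps\le1/2$.
\end{quote}
It holds if all points of the support are atoms. It also holds if $\mu$ is the image of a positive continuous density on a manifold under a smooth statistic with closed range.

\begin{theorem}\label{thgeneral}
Under condition (P), the bound (\ref{general}) holds for $\mu^{\otimes N}$-almost every sample.
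\end{theorem}
\begin{cor}
Suppose that model 1 satisfies (P) and that model 2 obeys the dimension rule. Then $B_{1,2}\to0$ for almost every sample with $k_1>k_2$.
\end{cor}

\begin{pff}[ of Theorem \ref{thgeneral}]
For each integer $q\ge1$, define the compact convex set
$$\Gamma_q=\{z:\ |z|\le q,\ \ \<\theta,z\>\le\log L(\theta)+q\log(2+|\theta|)\ \ \forall\theta\}.$$
Taking $\eps=1/(2+|\theta|)$ in (P), we see that each point of the support belongs to $\Gamma_q$ for large $q$. The same is then true of each simplex contained in $\Cb$. Fix $k$, and let $T_q$ be the set of centres of $k$-dimensional balls of radius $1/q$ contained in $\Gamma_q$. A sample whose face has dimension $k$ satisfies $\bar t\in T_q$ for some $q$. It is therefore enough to prove (\ref{general}) almost everywhere on the set $\mathcal O=\{\bar t\in T_q\}$.

The integral $\int_{\mathcal O}M(\alpha)\,d\mu^{\otimes N}$ is the prior mean of the probability $P_\theta(\mathcal O)$. Put $\ell=|\log\alpha|$ and $R=\ell^2/\alpha$. By Proposition \ref{priorconst}, the region $|\theta|>R$ has prior mass $O(\alpha^d)$. The values of $\theta$ for which the likelihood is at most $\alpha^d$ everywhere on $\mathcal O$ contribute at most $\alpha^d$. For each remaining $\theta$ there is a $t\in T_q$ such that
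$$\<\theta,t\>\ge\log L(\theta)-d\ell/N\ge h_{\Gamma_q}(\theta)-c\ell .$$
In the notation of Lemma \ref{cap}, this says that $\theta/R\in Y_{c\ell/R}$. Hence these $\theta$ have prior mass $O(\alpha^dR^d(\ell/R)^k)$, and
$$\int_{\mathcal O}M(\alpha)\,d\mu^{\otimes N}=O(\alpha^k\ell^{2d}).$$
The series $\sum_n2^{nk}n^{-2d-2}M(2^{-n})$ is thus integrable on $\mathcal O$, so it is finite almost everywhere. This gives (\ref{general}) along the sequence $2^{-n}$. Finally, (\ref{coercive}) and Proposition \ref{priorconst} show that $M(\alpha)\le cM(\beta)$ whenever $\beta\le\alpha\le2\beta\le1$.
\end{pff}

\subsection{The case of a discrete family with polyhedral support}
The next theorem covers Poisson loglinear models. For a finite support it gives back Corollary 4.2 of \cite{lm} and identifies the constant there. Let $V$ be the linear space parallel to $F$ and $\Theta_F$ the projection of $\Theta$ on $V$. Let $L_F$ be the Laplace transform of the restriction of $\mu$ to $F$, and let $\mathcal N\subset V^\perp$ be the cone of outer normals to $\Cb$ at $\bar t$.

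\begin{theorem}\label{thdiscrete}
Suppose that $\Cb$ is a polyhedron, bounded or not, and that every point of the support of $\mu$ is an atom. Then every sample obeys the dimension rule, with
$$D=\frac1{J_C(m)}\int_{\mathcal N}e^{\<y,m-\bar t\>}dy\int_{\Theta_F}\frac{e^{N\<\phi,\bar t\>}}{L_F(\phi)^N}\,d\phi .$$
\end{theorem}
\begin{pff}
Translate $\mu$ and $m$ so that $\bar t=0$. Write $\theta=\phi+y/\alpha$ with $\phi\in V$ and $y\in V^\perp$. Then
$$\alpha^{d-k}I(m,\alpha)M(\alpha)=\int\!\!\int e^{\<\alpha\phi+y,m\>}L(\phi+y/\alpha)^{-N-\alpha}d\phi\,dy .$$
Choose a finite set $A$ of atoms whose convex hull contains a neighbourhood of $m$ in $E$ and a neighbourhood of $0$ in $V$. We have $\log L\ge h_A-c'$, together with $h_A(\theta)\ge c|\phi|$ and $h_A(\theta)\ge\<\theta,m\>+c|\theta|$. The integrand is therefore at most $c'e^{-c|\phi|-c|y|}$.

If $y\notin\mathcal N$, some atom $z$ has $\<y,z\>>0$, and the integrand tends to $0$. If $\phi\notin\Theta_F$, the integrand is $0$. Since $\Cb$ is a polyhedron, $\mathcal N$ has nonempty interior in $V^\perp$. Let $y$ be in this interior and let $\phi\in\Theta_F$, say $\phi+y_0\in\Theta$ with $y_0\in V^\perp$. For small $\alpha$ we have $y/\alpha-y_0\in\mathcal N$, so $L(\phi+y/\alpha)$ is finite. It decreases to $L_F(\phi)$, because $y$ is negative on $\Cb\setminus F$. Dominated convergence and Proposition \ref{priorconst} complete the proof.
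\end{pff}

\subsection{The case of a Gaussian model}
\begin{theorem}\label{thgauss}
Consider the Gaussian model defined by any space $E$, and any $N\ge1$.
\begin{enumerate}
\item For every sample there are $D>0$ and a rational number $\kappa$ such that $M(\alpha)\sim D\alpha^\kappa$.
\item If $F$ is exposed, then $\kappa=k+e/2$.
\item For almost every sample, one of the following holds: either $e=0$, $F$ is exposed and $\kappa=k$, or $e>0$ and $\kappa>k$.
\end{enumerate}
\end{theorem}

For two Gaussian models we thus have $B_{1,2}\sim D\alpha^{\kappa_1-\kappa_2}$, and this is almost surely $D\alpha^{k_1-k_2}$ when both defects vanish. The inequality $\kappa\ge k$ also lets us compare all graphs at once.

\begin{cor}\label{select}
Give positive prior probability to every graph on $p$ vertices. The following holds for almost every sample. If $N(N+1)/2>p$, the posterior probability of the empty graph tends to $1$. If $N(N+1)/2<p$, it tends to $0$, and the posterior probability of the complete graph has a positive limit.
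\end{cor}
\begin{pff}
For the empty graph $r=p$ and $\kappa=p$. For the complete graph and $N\le p$, we have $U=W$ and $e=0$, so $\kappa=N(N+1)/2$.

For any graph, $k$ is at least the dimension of the space of restrictions of $E$ to $W$. The observed values of a variable define a linear form on $\R^N$. That dimension is the rank of the family made of the $p$ squares of these forms and of one product for each edge. Squares span all quadratic forms on $\R^N$, so each new generic square raises the rank of a family until it reaches $N(N+1)/2$. Hence $k\ge\min(p,N(N+1)/2)$. If there is an edge $uv$ and $N\ge2$, we start from the independent forms $\xi_u^2,\xi_u\xi_v,\xi_v^2$ and get $k\ge\min(p+1,N(N+1)/2)$. Since $\kappa\ge k$, both statements follow.
\end{pff}

\begin{remark}\rm
The words ``almost every'' cannot be omitted. For the complete graph and a sample of rank $r<\min(N,p)$, we have $e=(r-N)(p-r)<0$, and Part 2 gives $\kappa<k$.
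\end{remark}

The proof of Theorem \ref{thgauss} needs two lemmas. The first computes $\kappa$ from a rescaling of $\R^p$. Take a basis $\zeta_1,\ldots,\zeta_p$ of the linear forms on $\R^p$, with weights $w_i\in[0,1]$, such that $U$ is the common zero set of the $\zeta_i$ of positive weight. Give the monomial $\zeta_i\zeta_j$ the weight $(w_i+w_j)/2$. The {\it weight} of a quadratic form $K$ is the least weight of its monomials. Its {\it initial form} $K^0$ is the sum of its terms of that weight.

\begin{lemma}\label{weights}
Let $K_1,\ldots,K_d$ be a basis of $E$, with weights $\omega_1,\ldots,\omega_d$, whose initial forms are linearly independent. Let $E^0$ be the span of these initial forms. Suppose that
\begin{enumerate}
\item[(a)] $E^0$ contains a positive definite form;
\item[(b)] a positive semidefinite form in $E^0$ which vanishes on $U$ involves only the $\zeta_i$ of weight $1$.
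\end{enumerate}
Then $M(\alpha)\sim D\alpha^\kappa$ with $\kappa=d-\sum_j\omega_j-\frac N2\sum_iw_i$.
\end{lemma}
\begin{pff}
In the integral $Z(N+\alpha,S+\alpha\Psi)$, put $K=\sum_ju_j\alpha^{-\omega_j}K_j$. Let $\Phi_\alpha(u)$ be the form obtained from $K$ by substituting $\alpha^{w_i/2}\zeta_i$ for each $\zeta_i$. Then $\det K=\alpha^{-\sum w_i}\det\Phi_\alpha(u)$. The linear map $\Phi_\alpha$ converges to the injective map $\Phi_0(u)=\sum u_jK_j^0$.

Let $\Sigma$ be a completion with range $U$. Forms of positive weight vanish on $U$. Hence the linear function $\ell_\alpha(u)=\<K,S+\alpha\Psi\>$ converges to
$$\ell_0(u)=\<\Phi_0(u),\Sigma\>+\Big\<\sum_{\omega_j=1}u_jK_j^0,\Psi\Big\> .$$
The last sum is the diagonal block of $\Phi_0(u)$ in the variables of weight $1$. If $\Phi_0(u)$ is positive semidefinite, both terms are therefore nonnegative, and by (b) they both vanish only if $u=0$. By compactness of the unit sphere, for small $\alpha$ we have $\ell_\alpha(u)\ge c|u|$ whenever $\Phi_\alpha(u)$ is positive semidefinite. Dominated convergence gives
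$$\alpha^{\sum\omega_j+\frac N2\sum w_i}Z(N+\alpha,S+\alpha\Psi)\to c\int_{\Phi_0(u)>0}(\det\Phi_0(u))^{N/2}e^{-\ell_0(u)/2}du .$$
This limit is positive by (a). We conclude with (\ref{MZ}) and (\ref{Zprior}).
\end{pff}

The second lemma describes how the face moves with the sample. We reach $U$ by facial reduction. Put $U_0=\R^p$. Given $U_{j-1}$, consider the forms in $E$ which are nonnegative on $U_{j-1}$ and vanish at $x_1,\ldots,x_N$. Let $Q_j$ be one whose restriction to $U_{j-1}$ has maximal rank, and let $U_j\subset U_{j-1}$ be the kernel of this restriction. The space $U_j$ is the intersection of the kernels of all such restrictions, so it does not depend on the choice of $Q_j$. We stop at the first $U_s$ for which no further decrease occurs.

Since $\<Q_j,\Sigma\>=\<Q_j,S\>=0$ for every completion $\Sigma$, induction gives $U\subset U_j$. At the last step, no proper supporting hyperplane of the image under $\pi$ of the semidefinite matrices with range in $U_s$ passes through $\pi(S)$. Thus $\pi(S)$ is in the relative interior of this image, and $U_s=U$.

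All these objects can be chosen to be semialgebraic functions of $x$, and a semialgebraic function is analytic outside a set of lower dimension \cite{bcr}. There is therefore an open semialgebraic set $\mathcal X$ of samples, of full measure, with the following property. On each component of $\mathcal X$, the integers $s$, $\dim U_j$, $\dim E_1$ and $\dim E_2$ are constant, while $U_j(x)$, $Q_j(x)$ and a completion $\Sigma(x)$ with range $U(x)$ are analytic.

\begin{lemma}\label{generic}
Let $x\in\mathcal X$.
\begin{enumerate}
\item If $x'$ is in the same component and $x'\in U_j(x)^N$, then $U_j(x')=U_j(x)$.
\item We have $e=\dim\{K\in E_1:\ Kx_1=\cdots=Kx_N=0\}-\dim E_2$. In particular $e\ge0$, and $e=0$ if $U=W$ or $U=\R^p$.
\item If $e=0$, then $F$ is exposed.
\end{enumerate}
\end{lemma}
\begin{pff}
1. Suppose that $U_{i-1}(x')=U_{i-1}(x)$ for some $i\le j$. The form $Q_i(x)$ vanishes at the points of $x'$, so $U_i(x')\subset U_i(x)$. The two dimensions are equal, and we conclude by induction on $i$.

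2. Let $E^{(j)}$ be the space of forms in $E$ which vanish on $U_j$. These spaces increase with $j$, and $E^{(s)}=E_1$. We claim that
\begin{equation}\label{onto}
K\mapsto(Kx_1,\ldots,Kx_N)\quad\mbox{maps $E^{(j)}$ onto $(U_j^\perp)^N$.}
\end{equation}
The image is contained in $(U_j^\perp)^N$ since the $x_n$ lie in $U_j$. The claim is trivial for $j=0$. Assume it for $j-1$.

Take $z\in U_{j-1}^N$ and let $\dot Q\in E$ be the derivative of $Q_j(x+\tau z)$ at $\tau=0$. By Part 1, $U_{j-1}$ does not move with $\tau$, so $Q_j(x+\tau z)$ is nonnegative on this fixed space. For $u\in U_j(x)$, the function $\tau\mapsto u^TQ_j(x+\tau z)u$ thus has a minimum at $0$. This shows that $\dot Q\in E^{(j)}$. Next, $Q_j(x+\tau z)(x_n+\tau z_n)$ belongs to $U_{j-1}^\perp$. Differentiating, we get
$$\dot Qx_n\equiv-Q_jz_n\pmod{U_{j-1}^\perp}.$$
As $z_n$ ranges over $U_{j-1}$, the right-hand side ranges over all of $U_j^\perp/U_{j-1}^\perp$. With the induction hypothesis, this proves (\ref{onto}).

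For $j=s$, the kernel of the map (\ref{onto}) has dimension $\dim E_1-N(p-r)$, and it contains $E_2$. It is equal to $E_2$ if $U=W$, and it is zero if $U=\R^p$.

3. We have $Q_jx_n\in U_{j-1}^\perp$. By (\ref{onto}) we can subtract from $Q_j$ an element of $E^{(j-1)}$ so that $Q_jx_n=0$ for all $n$. This does not change the restriction of $Q_j$ to $U_{j-1}$. Since $Q_j\in E_1$ and $e=0$, Part 2 gives $Q_j\in E_2$. All the $Q_j$ are thus forms on $\R^p/U$.

If $s=0$ there is nothing to prove. Otherwise $Q_s$ is positive definite on $U_{s-1}/U$. If a form $Q$ is positive definite on $U_j/U$, then $Q+cQ_j$ is positive definite on $U_{j-1}/U$ for large $c$. Descending induction yields an element of $E_2$ which is positive definite on $\R^p/U$.
\end{pff}

\begin{pff}[ of Theorem \ref{thgauss}]
1. Let $K_\alpha$ maximize $\log\det K-\<K,S+\alpha\Psi\>$ over $E_+$. Then $\<K,S+\alpha\Psi\>=\mathrm{tr}(KK_\alpha^{-1})$ for all $K\in E$. The map $K\mapsto K_\alpha^{-1/2}KK_\alpha^{-1/2}$ sends $E$ onto a space $E(\alpha)$ which contains the identity. If $\Delta(\alpha)$ is the Jacobian of its inverse, then
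$$Z(N+\alpha,S+\alpha\Psi)=\Delta(\alpha)(\det K_\alpha)^{(N+\alpha)/2}\int_{E(\alpha)_+}(\det K)^{(N+\alpha)/2}e^{-\mathrm{tr}K/2}dK .$$
The functions $\Delta(\alpha)$ and $\det K_\alpha$ are positive and semialgebraic, so each is equivalent to a constant times a rational power of $\alpha$. The orthogonal projection on $E(\alpha)$ is a bounded semialgebraic function of $\alpha$, so it has a limit. By dominated convergence, the integral has a finite positive limit. We conclude with (\ref{Zprior}).

2. Apply Lemma \ref{weights} with $r$ weights equal to $0$ and $p-r$ weights equal to $1$. Take a basis of $E$ adapted to $E_2\subset E_1\subset E$. Its elements have weights $1$, $1/2$ and $0$ respectively, and their initial forms are independent. Condition (b) is automatic. For (a), add the initial form of an element of $E_+$ to a positive semidefinite element of $E$ with kernel $U$. We obtain
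$$\kappa=d-\dim E_2-\frac{\dim E_1-\dim E_2}2-\frac{N(p-r)}2=k+\frac e2 .$$

3. On the components of $\mathcal X$ where $e=0$, the result follows from Lemma \ref{generic} and Part 2. Let $\mathcal O$ be a closed ball in a component where $e>0$. We must show that $\kappa>k$ almost everywhere on $\mathcal O$.

We first set up Lemma \ref{cap}. Let $T=\{\pi(S(x)):x\in\mathcal O\}$, and let $\Gamma$ be the intersection of $\Cb$ with a closed ball centred at $0$ which contains $T$ in its interior. On $\mathcal O$, the nonzero eigenvalues of $\Sigma(x)$ are bounded below. The restriction of $\pi$ to the symmetric matrices with range in $U(x)$ depends continuously on $x$ and has constant rank $k$. So the hypothesis of Lemma \ref{cap} holds for some $\rho>0$.

If $y\in Y_0$, then $y$ is an outer normal to $\Cb$ at $\pi(S(x))$ for some $x\in\mathcal O$. This means that $-y$ is positive semidefinite and orthogonal to $\Sigma(x)$, so $y\in E_2(x)$. By Part 1 of Lemma \ref{generic}, the fibres of $x\mapsto U(x)$ on our component have dimension $Nr$. The spaces $U(x)$ therefore form a semialgebraic family of dimension $N(p-r)$. Since $E_2(x)$ depends only on $U(x)$,
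$$\dim Y_0\le N(p-r)+\dim E_2=d-k-e<d-k .$$
Lemma \ref{cap} gives $\mathrm{vol}(Y_\eps)=o(\eps^k)$.

Now let $B(x)=\{K\in E_+:\<K,S+\alpha\Psi\>\le1\}$. By homogeneity, $Z(N+\alpha,S+\alpha\Psi)$ is equal to $\int_{B(x)}(\det K)^{(N+\alpha)/2}dK$ times a factor which is free of $x$ and bounded for $\alpha\le1$. On $B(x)$ we have $|K|\le1/(c\alpha)$ and $\<K,S\>\le1$. Hence $(\det K)^{(N+\alpha)/2}\le c'f_K(x)$ there, where $f_K$ is the density of the sample under $N_p(0,K^{-1})$. Moreover, $K\in B(x)$ with $x\in\mathcal O$ implies $-c\alpha K\in Y_{c\alpha}$. Since $f_K$ integrates to $1$,
$$\int_{\mathcal O}M(\alpha)\,dx\le c'\alpha^d\int_{\mathcal O}\int_{B(x)}f_K(x)\,dK\,dx\le c'\,\mathrm{vol}(Y_{c\alpha})=o(\alpha^k).$$
By Fatou's lemma, $\liminf\alpha^{-k}M(\alpha)=0$ almost everywhere on $\mathcal O$. In view of Part 1, this means that $\kappa>k$.
\end{pff}

\begin{remark}\rm
One often keeps the shape parameter $\delta$ of the $G$-Wishart prior fixed and lets only the scale $\alpha\Psi$ tend to $0$. The order of (\ref{Zprior}) is then $\alpha^{-d-p(\delta-2)/2}$, and $N$ is replaced by $N+\delta-2$ in the proof of Lemma \ref{weights}. For an exposed face the exponent becomes $k+e/2+r(\delta-2)/2$.
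\end{remark}

\section{Faces and exponents for some graphical models}
In this section a vertex and its variable have the same name. The {\it vector} of a vertex is the list of its $N$ observed values. Rescaling the variables does not change $r$, $k$ or $e$.

\subsection{Graphs which obey the dimension rule}
A {\it clique sum} is the union of two graphs whose common vertices form a complete subgraph of each. The {\it cone} over a graph is obtained by adding a vertex adjacent to all the others.

\begin{theorem}\label{good}
The dimension rule holds for almost every sample in each of the following cases:
\begin{enumerate}
\item $N=1$ and $G$ is arbitrary;
\item $N$ is arbitrary and $G$ is built from complete graphs and cycles by clique sums and cones.
\end{enumerate}
For a decomposable graph with cliques $\mathcal C$ and separators $\mathcal S$, counted with multiplicity, we have almost surely
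$$\kappa=k=\sum_{A\in\mathcal C}\binom{\min(N,|A|)+1}2-\sum_{A\in\mathcal S}\binom{\min(N,|A|)+1}2 .$$
\end{theorem}
This formula is the Gaussian counterpart of the effective degrees of freedom of \cite{sj,lm}. We first describe the effect of the two operations.

\begin{lemma}\label{operations}
\begin{enumerate}
\item Let $G$ be the clique sum of $G_1$ and $G_2$ along $A$. For every sample, $k_G=k_{G_1}+k_{G_2}-k_A$, and the same relation holds for $r$ and for $\kappa$.
\item For $N+1$ observations on the cone over $G$, suppose that the vector of the new vertex is not zero. Then the defect equals the defect for $G$ of the sample of size $N$ formed by the residuals of the regression on that vertex.
\end{enumerate}
\end{lemma}
\begin{pff}
1. Two positive semidefinite matrices on the vertices of $G_1$ and $G_2$ which agree on $A$ can be glued by making the two parts conditionally independent given $A$. The rank of the result is the sum of the two ranks minus the rank on $A$, and no gluing has larger rank. This gives the relation for $r$.

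It also shows that $\Cb_G$ is the set of pairs in $\Cb_{G_1}\times\Cb_{G_2}$ which agree on $A$. The linear span of $F_G$ is therefore the set of pairs in the spans of $F_{G_1}$ and $F_{G_2}$ which agree on $A$. Restriction to $A$ maps $F_{G_i}$ into $F_A$. It is onto, because $F_{G_i}$ contains the projections of all semidefinite matrices with range in the span of the observations. This gives the relation for $k$. The relation for $\kappa$ follows from the factorization $Z_G=Z_{G_1}Z_{G_2}/Z_A$ of Roverato \cite{rov}.

2. Adding multiples of the new variable $\xi_0$ to the other variables preserves $E$. We may thus assume that $S$ is block diagonal. After a rotation of $\R^{N+1}$, its block on $G$ comes from $N$ observations. Every completion is then block diagonal too, so $U=U_G\oplus\R$. The space $E_2$ and the number $p-r$ are the same as for $G$. The space $E_1$ gains the $p-r$ products of $\xi_0$ with the equations of $U_G$. Since the sample size has increased by one, (\ref{defect}) is unchanged.
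\end{pff}

\begin{pff}[ of Theorem \ref{good}]
By Theorem \ref{thgauss}, the dimension rule is almost surely equivalent to $e=0$. If $N=1$, rescale the variables so that $x_1=(1,\ldots,1)$. Then $U$ consists of the vectors which are constant on each connected component, and $k=r$. The space $E_2$ consists of the matrices in $E$ with zero row sums and has dimension $d-p$. Hence $e=(d-r)-(d-p)-(p-r)=0$.

For a complete graph $U=W$, so $e=0$ almost surely and $k=r(r+1)/2$. For a cycle with $U\ne\R^p$, there is a nonzero positive semidefinite $K\in E$ whose kernel contains $U$. Each row of $K$ is a linear relation between the vectors of three consecutive vertices. For $N\ge3$ this is almost surely impossible. For $N=2$, almost surely a nonzero row has three nonzero entries, so the neighbouring rows, and then all rows, are nonzero. An element of the kernel is then determined by two consecutive coordinates, and $U=W$. In all cases $e=0$ by Lemma \ref{generic}.

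The rest follows from Lemma \ref{operations}, since the residuals of a standard normal sample form a standard normal sample.
\end{pff}

\subsection{A graph with positive defect}
Let $H$ be the graph on the ten vertices $o,a_1,b_1,a_2,b_2,o',a_1',b_1',a_2',b_2'$ which consists of the four triangles $oa_ib_i$ and $o'a_i'b_i'$ and the eight edges $a_ia_j'$ and $b_ib_j'$, for $i,j=1,2$. Here $d=30$. We take $N=2$. Call a sample {\it special} if $r=6$ and adjacent vertices have linearly independent vectors. Let $x^*$ be the sample with vectors
$$a_i=b_i'=(1,0),\qquad b_i=a_i'=(0,1),\qquad o=o'=(1,1).$$

\begin{prop}\label{gadget}
All samples close to $x^*$ are special. For a special sample, $F$ is exposed, $k=17$, $e=1$ and $\kappa=35/2$.
\end{prop}
\begin{pff}
Suppose that adjacent vertices have independent vectors. The vectors of each triangle then satisfy exactly one linear relation. We write the corresponding linear forms as
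$$\lambda_1=\beta_1a_1+\gamma_1b_1-o,\qquad\lambda_2=\beta_2a_2+\gamma_2b_2+o,$$
and similarly $\lambda_1',\lambda_2'$. All the coefficients are nonzero. Since their squares belong to $E$, these four independent forms vanish on $U$, and $r\le6$.

For $x^*$, each of the two pairs of triangles has a completion of rank $3$, by Lemma \ref{operations}. The entries of $S$ on the other eight edges are zero. The block diagonal matrix $\Sigma^*$ made of these two completions is thus a completion of rank $6$. Given a nearby sample, rescale the variables by factors close to $1$ so that it satisfies the same four relations as $x^*$. Then $\Sigma^*+S-S^*$ is a completion of rank $6$. This proves the first statement.

For a special sample, $U$ is the zero set of the four forms, and $o,a_1,a_2,o',a_1',a_2'$ are coordinates on $U$. The sum of the four squares exposes $F$. An element of $E_2$ is a quadratic form in $\lambda_1,\lambda_2,\lambda_1',\lambda_2'$. The missing edges $a_1a_2$, $a_1'a_2'$ and $a_ib_j'$ exclude all mixed products, so $\dim E_2=4$.

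Now restrict $E$ to $U$. The triangles give $o^2,oa_1,oa_2,a_1^2,a_2^2$ and the five primed analogues. Put $A=\beta_1a_1+\beta_2a_2$ and $B=\gamma_1b_1+\gamma_2b_2$. On $U$, the planes of linear forms spanned by $a_1,a_2$ and by $b_1,b_2$ meet exactly in the line spanned by $A=-B$, and likewise with primes. The products $a_ia_j'$ and the products $b_ib_j'$ therefore span two spaces of dimension $4$ which meet in a line. Hence $k=10+7=17$ and $e=13-4-8=1$. Theorem \ref{thgauss} gives $\kappa=35/2$.
\end{pff}

By Lemma \ref{operations}, repeated cones over $H$ have defect $1$ with positive probability. Thus {\it $N=1$ is the only sample size for which the dimension rule holds almost surely for all graphs.}

The defect of $H$ comes from a single identity, which we use again below. With $\lambda=\lambda_1+\lambda_2=A+B$ and $\lambda'=A'+B'$, it reads
\begin{equation}\label{R}
R:=AA'-BB'=\lambda A'+A\lambda'-\lambda\lambda' .
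\end{equation}
The form $R$ vanishes on $U$. It involves only the eight edges $a_ia_j'$ and $b_ib_j'$, each with a nonzero coefficient.

\subsection{Exponents with arbitrarily large denominators}
Take $s$ copies $H_1,\ldots,H_s$ of $H$ and one extra triangle. Let $g_j$ be the edge $a_1a_1'$ of $H_j$. For $j<s$, identify the vertices $a_1,a_1'$ of $H_j$ with the vertices $a_2,b_2$ of $H_{j+1}$. Identify $g_s$ with an edge of the extra triangle. Call the resulting clique sum $G_s^+$, and let $G_s$ be obtained from it by deleting the edges $g_1,\ldots,g_s$. The graph $G_s$ has $8s+3$ vertices and $18s+3$ edges, so $d=26s+6$.

\begin{theorem}\label{chain}
For $G_s$ and $N=2$, there is a nonempty open set of samples on which
$$k=14s+3,\qquad\kappa=17s+\frac3{2^s}.$$
\end{theorem}

\noindent{\it Example.} The graph $G_1$ has eleven vertices, and on this open set $k_1=17$ and $\kappa_1=37/2$. Compare it with a forest with seven edges on the same vertices, for which $k_2=\kappa_2=18$ almost surely. The dimension rule would predict $B_{1,2}\to\infty$. In fact $B_{1,2}\sim D\alpha^{1/2}\to0$.

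\vspace{2mm}
\begin{pff}[ of Theorem \ref{chain}]
The copies of $x^*$ agree on the identified vertices. Give the last vertex of the extra triangle the vector $(1,1)$. We work in a neighbourhood of this sample in which the restriction to each $H_j$ is special and adjacent vertices of $G_s^+$ have independent vectors.

\vspace{1mm}\noindent\textsc{Step 1. The face.}
By Lemma \ref{operations} and Proposition \ref{gadget}, the graph $G_s^+$ has $r=4s+2$ and $k=14s+3$, and its space $U$ projects onto that of each $H_j$. Each of its $4s+1$ triangles $\tau$ carries a linear relation $\lambda_\tau$ which vanishes on $U$. List the extra triangle first, then those of $H_s,\ldots,H_1$. Each triangle in this list has a vertex not met before, so the $\lambda_\tau$ are independent. Since $p-r=4s+1$, their zero set is $U$.

Let $R_j$ be the form (\ref{R}) for $H_j$. The only deleted edge that it involves is $g_j$. Let $\Sigma$ be a completion for $G_s$, and suppose that it agrees with $S$ on $g_1,\ldots,g_{j-1}$. It then agrees with $S$ on the four triangles of $H_j$, so their relations vanish on its range. By (\ref{R}), $\<R_j,\Sigma\>=0=\<R_j,S\>$, and therefore $\Sigma$ agrees with $S$ on $g_j$. By induction, $G_s$ and $G_s^+$ have the same completions and the same $U$. The space of forms of $G_s^+$ is spanned by that of $G_s$ and by the $R_j$, which vanish on $U$. Hence $k=14s+3$ for $G_s$ also.

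\vspace{1mm}\noindent\textsc{Step 2. The weights.}
Give $\lambda_\tau$ the weight $w_\tau=2^{-j}$ if $\tau$ contains $g_j$, and the weight $w_\tau=1$ for the other $3s+1$ triangles. Complete the $\lambda_\tau$ to a basis by forms of weight $0$. Write $\bar f$ for the part of weight $0$ of a linear form $f$. It is determined by the restriction of $f$ to $U$.

The least weight of a triangle of $H_j$ is $2^{1-j}$, and it is attained by $oa_2b_2$. By (\ref{R}), $R_j$ has weight $2^{-j}$. Its initial form $R_j^0$ is a sum of terms $\lambda_\tau\bar f$ with $\tau$ in $H_j$. The term for the triangle $oa_2b_2$ is $\lambda_2\overline{A'}$.

For each triangle $\tau$, choose two of its vertices $\xi,\eta$ and take the forms $\lambda_\tau^2$, $\lambda_\tau\xi$, $\lambda_\tau\eta$. If $\tau$ contains $g_j$, subtract from each the multiple of $R_j$ which cancels its coefficient on $g_j$. We get three elements of $E$ with weights $w_\tau$, $w_\tau/2$, $w_\tau/2$ and initial forms
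\begin{equation}\label{initial}
\lambda_\tau^2-c_\tau R_j^0,\qquad\lambda_\tau\bar\xi,\qquad\lambda_\tau\bar\eta .
\end{equation}
Here $c_\tau\ne0$ if $\tau$ contains $g_j$, and the term $c_\tau R_j^0$ is absent if $w_\tau=1$. Add $k$ elements of $E$ whose restrictions to $U$ are independent. They have weight $0$. We now have $k+3(4s+1)=d$ elements of $E$. Their initial forms are independent, so they form a basis.

\vspace{1mm}\noindent\textsc{Step 3. The conditions of Lemma \ref{weights}.}
Take the sum over $\tau$ of the first forms in (\ref{initial}), and add a large multiple of the initial form of an element of $E_+$. The result is positive definite, which proves (a).

For (b), let $Q\in E^0$ be positive semidefinite and zero on $U$. Then $Q$ has no term of weight $0$ and no term $\lambda_\tau\bar f$. Consider the triangle $oa_2b_2$ of $H_j$. The terms $\lambda_2\bar f$ of $Q$ come from $\lambda_2\bar\xi$, from $\lambda_2\bar\eta$ and from the term $\lambda_2\overline{A'}$ of $R_j^0$. The forms $\xi,\eta,A'$ are independent on $U$. So the basis element $\lambda_\tau^2-c_\tau R_j^0$ has coefficient zero in $Q$, for every $j$. The coefficients of all the $\lambda_\tau\bar\xi$ and $\lambda_\tau\bar\eta$ must then vanish as well. Only squares $\lambda_\tau^2$ of weight $1$ remain, which proves (b).

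Each triangle contributes $2w_\tau$ to $\sum\omega_j$, and $N/2=1$. Lemma \ref{weights} gives
$$\kappa=d-3\sum_\tau w_\tau=26s+6-3(3s+2-2^{-s})=17s+3\cdot2^{-s}.$$
\end{pff}

\section{Conclusion}
The dimension of the face containing the data is almost surely a lower bound for the number of degrees of freedom charged by a vanishing conjugate prior, in any exponential family satisfying our conditions. It is the exact number for discrete families with polyhedral support, which settles the Poisson case raised in \cite{lm}. For Gaussian models it is almost surely the exact number if and only if the defect vanishes. Once $U$ has been found by facial reduction, the defect is obtained by linear algebra, and no normalizing constant has to be computed.

Two questions remain open. We have no combinatorial description of the graphs whose defect is almost surely zero. Nor do we have a closed formula for $\kappa$ when the face is not exposed. Theorem \ref{chain} shows that such a formula cannot be a fixed rational linear combination of dimensions, even for graphical models and samples in general position.

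\end{document}
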